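# A Two-Stage Neuron with Excitatory Synapses Needs $\Theta(2^n/n^{3/2})$ Saturating Dendrites to Compute All Positive Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cazé, Humphries and Gutkin proved that a two-stage neuron with non-negative weights and saturating dendritic sub-units can compute every positive Boolean function of $n$ inputs. Their construction spends one sub-unit per clause, hence order $2^n/\sqrt n$ sub-units in the worst case. We determine the optimal order in the same model. First, $68\cdot 2^n/n^{3/2}$ sub-units, saturating or spiking, suffice for every positive function. Second, some positive functions require $\Omega(2^n/n^{3/2})$ saturating sub-units. This lower bound holds even if each sub-unit has its own arbitrary non-decreasing concave activation function. Third, we give an explicit function that two spiking sub-units compute but that requires $\Omega(2^n/n^{12})$ concave sub-units. Finally, the feature binding problem with $k$ disjoint two-feature objects requires $\Theta(2^k)$ saturating sub-units. All the lower bounds allow arbitrary non-negative real weights and any somatic threshold.

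## Author Summary

A passive dendritic branch responds less to two inputs together than the sum of its responses to each. In a standard model with only excitatory synapses, enough such branches let a neuron compute any function in which extra input never prevents firing. We ask how many branches are enough, and find the worst-case answer up to a constant factor. It is smaller than the known construction suggests, and no other concave response curve lowers its order. We also show that, in this model, replacing just two spiking branches can take almost as many passive branches as the hardest function does.

## Introduction

A neuron whose dendrites sum their inputs locally can be described as a two-layer network [1]. The local summation may be supra-linear, because of dendritic spikes, or purely sub-linear, as in cerebellar stellate cells [2]. Cazé, Humphries and Gutkin showed that the second kind is already universal for excitatory inputs: saturating sub-units can compute every positive Boolean function ([3], Proposition 2). Their proof gives a sub-unit to each clause of the conjunctive normal form (CNF). This can take $\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$ sub-units. They also exhibited functions that need only linearly many spiking sub-units but have exponentially large CNF implementations [4]. Whether another arrangement of saturating sub-units could avoid this cost was not settled in [3].

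The closest mathematical work concerns systems of linear inequalities. The threshold number of a function is the least number of inequalities whose common Boolean solutions are its false vectors [5]. Covering the cube by Hamming balls of radius one bounds it by $O(2^n/n)$. Zuev and Trishin proved that it is at least $\binom{n}{\lfloor n/2\rfloor}/n$ for some positive function [6]; see also [5]. That lower bound does not apply to the neuron, whose soma can add up graded responses from many sub-units. The same order appears in a theorem of Gunby, He, Narayanan and Spiro: an antichain with pairwise Hamming distances at least three has $O(2^n/n^{3/2})$ members [7]. This is a packing bound, whereas constructing a neuron calls for a covering. Strong lower bounds are known for other monotone or convex network models [8,9,10], but we know of none that determines the number of sub-units here.

We therefore ask three questions: (1) how many saturating sub-units suffice for all positive functions; (2) whether graded cooperation between sub-units, or a better activation curve, can reduce this number further; and (3) how many saturating sub-units it can take to replace a few spiking ones.

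We show that the worst-case number is $\Theta(2^n/n^{3/2})$, both for saturating sub-units and for arbitrary non-decreasing concave ones. The upper bound improves the construction of [3] by a factor of order $\sqrt n$. It also matches the Zuev–Trishin bound on threshold numbers up to a constant factor. We then show that two spiking sub-units can do the work of $2^n/n^{O(1)}$ concave ones, and we prove the exponential cost of feature binding without any assumption on the implementation strategy. Weights are non-negative throughout.

## Modelling spiking, saturating and concave summation

We use the two-stage model of [3]. A neuron with $m$ sub-units computes $f:\{0,1\}^n\to\{0,1\}$ if

$$f(X)=1\iff \sum_{j=1}^m D_j(W_j\cdot X)\ge\Theta, \tag{1}$$

where each $W_j$ is a vector of non-negative real weights. A sub-unit is called:

- *spiking* if $D_j(v)=h_j$ for $v\ge\theta_j$ and $D_j(v)=0$ otherwise;
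- *saturating* if $D_j(v)=h_j\min(v/\theta_j,1)$;
- *concave* if $D_j$ is any non-decreasing concave function on $[0,\infty)$.

Here $h_j,\theta_j>0$. Concave sub-units include saturating ones, linear ones, and those with smooth curves such as $v/(1+v)$.

We write $\mathrm{sat}(f)$ and $\mathrm{conc}(f)$ for the least numbers of saturating and of concave sub-units that compute $f$. Thus $\mathrm{conc}(f)\le\mathrm{sat}(f)$. Neither number changes if we add inputs that $f$ ignores.

## Results

The Propositions below follow from Lemmas 1–8, which are proved in Materials and Methods.

### The worst-case number of saturating sub-units

**Order $2^n/n^{3/2}$ sub-units always suffice.** A clause rejects one maximal false vector. A sub-unit with unequal weights can reject all the maximal false vectors adjacent to a chosen centre, and few centres are needed.

*Proposition 1.* For $n\ge2$, every positive function $f$ of $n$ inputs is computed by at most $68\cdot2^n/n^{3/2}$ saturating sub-units with weights in $\{0,1,\dots,n\}$. The same holds for spiking sub-units. If $f$ is non-constant, the spiking sub-units can moreover be chosen so that any one of them suffices to fire the soma.

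*Proof.* Lemmas 2 and 3 give $m\le68\cdot2^n/n^{3/2}$ pairs $(W_j,\theta_j)$, with weights in the stated range and positive integer thresholds, such that the sets $\{X:W_j\cdot X<\theta_j\}$ contain only false vectors and together contain all maximal false vectors. These sets are closed downwards, so their union is $f^{-1}(0)$. Take $h_j=1$ and $\Theta=m$. With either type of sub-unit, the soma fires exactly when $W_j\cdot X\ge\theta_j$ for all $j$, that is, when $f(X)=1$.

For the last statement, apply this construction to the positive function $1-f(\mathbf 1-X)$. Then $f(X)=1$ exactly when $W_j\cdot X\ge W_j\cdot\mathbf 1-\theta_j+1$ for some $j$. These new thresholds are positive because $f(0)=0$. Use them with $h_j=\Theta=1$. ∎

The last statement, together with [6], shows that the largest threshold number of a positive function is $\Theta(2^n/n^{3/2})$.

**One criterion yields all our lower bounds.** Let $Z,U_1,U_2$ be non-empty subsets of $\{0,1\}^N$, let $s\ge1$ be an integer, and let $K\ge1$. We call the triple $(Z,U_1,U_2)$ *$(s,K)$-mixed* if $Z$ is closed under the complementation $z\mapsto\mathbf 1-z$ and

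$$|Z\cap H|\le s+K|Z|\left(\frac{|U_1\cap H|}{|U_1|}+\frac{|U_2\cap H|}{|U_2|}\right) \tag{2}$$

for every set $H=\{x:w\cdot x<\tau\}$ with $w\ge0$ and $\tau\in\mathbb R$. Such a half-space cannot contain many points of $Z$ without containing a comparable share of $U_1$ or $U_2$.

We add two auxiliary groups of inputs, each made of $\ell$ pairs. Within a group, let $T$ be the set of the $2^\ell$ patterns with exactly one active input in each pair. Let $R$ be the set of the $2^\ell-1$ patterns that, for some $i$, have exactly one active input in each pair before pair $i$, two in pair $i$, and none afterwards. The linear form $V(y)=\sum_{i=1}^\ell2^{\ell-i}(y_{2i-1}+y_{2i})$ equals $2^\ell-1$ on $T$ and $2^\ell$ on $R$.

A function $f(y,y',x)$ of $2\ell+2\ell+N$ inputs *separates* the triple if

$$f(t,t',z)=0,\qquad f(r,0,0)=f(0,r,0)=f(t,0,x^1)=f(0,t',x^2)=1 \tag{3}$$

for all $t,t'\in T$, $r\in R$, $z\in Z$, $x^1\in U_1$ and $x^2\in U_2$. Lemma 5 states that if $f$ separates an $(s,K)$-mixed triple and $2^\ell\ge145K$, then $\mathrm{conc}(f)>|Z|/(4s)$.

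**No concave activation function improves the order.**

*Proposition 2.* There is an absolute constant $c>0$ such that, for all sufficiently large $n$,

$$c\,\frac{2^n}{n^{3/2}}\le\max_f\mathrm{conc}(f)\le\max_f\mathrm{sat}(f)\le68\,\frac{2^n}{n^{3/2}},$$

where the maxima are over the positive functions of $n$ inputs.

*Proof.* Only the first inequality remains. Let $N$ be the even member of $\{n-41,n-40\}$, and let $L$ be the set of vectors in $\{0,1\}^N$ with $N/2$ active inputs. Lemma 6 partitions $L$ into $Z$ and $U$ so that $|Z|\ge|L|/4$ and $(Z,U,U)$ is $(400N,5)$-mixed.

Let $g(x)=1$ if $x\in U$ or $x$ has more than $N/2$ active inputs, and $g(x)=0$ otherwise. This function is positive. Take $\ell=10$, so that $2^\ell\ge145\cdot5$, and define

$$f(y,y',x)=1\iff\max\{V(y),V(y')\}+g(x)\ge2^\ell .$$

Then $f$ is positive, has at most $n$ inputs, and satisfies (3). By Lemma 5,

$$\mathrm{conc}(f)>\frac1{6400N}\binom N{N/2}=\Omega(2^n/n^{3/2}).\qquad∎$$

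### Spiking sub-units can be exponentially more economical

**Two spiking sub-units can be almost maximally costly to replace.** One spiking sub-unit computes a threshold function, which one saturating sub-unit also computes. With two, the cost comes within a polynomial factor of the worst case.

*Proposition 3.* For all sufficiently large $n$ there is an explicit positive function $f$ of $n$ inputs that is computed by two spiking sub-units with integer weights $O(n^{9/2})$, and that satisfies $\mathrm{conc}(f)=\Omega(2^n/n^{12})$.

*Proof.* Let $\ell=\lceil\log_2(37n^{5/2})\rceil$. Let $N$ be the largest multiple of 4 not exceeding $n-4\ell$, and put $\mu=N(N+1)/4$. The two sub-units receive

$$2\mu V(y)+\sum_{i=1}^N i\,x_i\qquad\text{and}\qquad2\mu V(y')+\sum_{i=1}^N(N+1-i)\,x_i .$$

Both have threshold $2\mu(2^\ell-1)+\mu+1$, and $f=1$ when at least one of them spikes.

Let $Z$, $U_1$ and $U_2$ consist of the vectors with $N/2$ active inputs for which $\sum_i i\,x_i$ is respectively equal to, above and below $\mu$. On these vectors the two sums over $x$ add up to $2\mu$. Hence both sub-units fall short of threshold by one on $(t,t',z)$, and one of them reaches threshold on each of the other vectors in (3). So $f$ separates the triple.

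By Lemma 7 the triple is $(1,N^{5/2}/4)$-mixed and $|Z|=\Omega(2^N/N^2)$. Since $2^\ell\ge145N^{5/2}/4$, Lemma 5 gives $\mathrm{conc}(f)>|Z|/4$. Finally, $2^N\ge2^{n-4\ell-3}=\Omega(2^n/n^{10})$. ∎

**Feature binding has exponential cost under every strategy.** For $k$ disjoint objects with two features each, the feature binding problem is

$$\mathrm{FBP}_k=x_1x_2\vee x_3x_4\vee\dots\vee x_{2k-1}x_{2k}.$$

It is computed by $k$ spiking sub-units. For saturating sub-units, its CNF implementation is optimal up to a constant factor.

*Proposition 4.* For every $k\ge1$, $\;2^{k-19}<\mathrm{conc}(\mathrm{FBP}_k)\le\mathrm{sat}(\mathrm{FBP}_k)\le2^k$.

*Proof.* The CNF has $2^k$ clauses, which gives the upper bound [3]. For $k\le16$ the lower bound holds because the function is non-constant. For $k\ge17$, take $\ell=8$ and use the first sixteen objects as the two auxiliary groups. On the remaining $k-16$ objects, let $Z$ contain the patterns with exactly one feature of each object, and let $U$ contain the patterns consisting of one complete object and nothing else. By Lemma 8, $(Z,U,U)$ is $(2,1)$-mixed. Every pattern of $R$ or $U$ contains a complete object and no $(t,t',z)$ does, so (3) holds. Lemma 5 gives $\mathrm{conc}(\mathrm{FBP}_k)>2^{k-16}/8$. ∎

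## Discussion

The universality theorem of [3] asks for a sufficient number of saturating sub-units. In the two-stage model with non-negative weights, that number is $\Theta(2^n/n^{3/2})$.

### Graded cooperation gains only a constant factor in the worst case

The saturating neuron of Proposition 1 fires only when all its sub-units are saturated. It makes no use of their graded responses. Proposition 2 shows that using those responses, with unlimited precision and a different concave curve on each branch, changes the worst case by at most a constant factor. In the terms of [3], the global strategy with saturating sub-units and the local strategy in which each spiking sub-unit fires the soma have the same worst-case order. On individual functions they can differ exponentially, as Propositions 3 and 4 show.

### Scope of the bounds

The results are asymptotic, and the constants in the lower bounds are too small to be informative for a handful of inputs. The hard function of Proposition 2 comes from a probabilistic argument, whereas those of Propositions 3 and 4 are explicit. The lower bounds use non-negative weights, a single layer of sub-units, and concavity. Concavity is a stronger requirement than the inequality $D(a+b)\le D(a)+D(b)$ used in [3] to describe sub-linear summation, but it holds for the saturating functions studied there. For spiking sub-units with an unrestricted somatic threshold, Proposition 1 gives an upper bound that we do not claim is optimal.

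## Materials and Methods

### Boolean algebra and standard facts

A function $f$ is *positive* if $X\le X'$ coordinatewise implies $f(X)\le f(X')$. A vector is *false* if $f(X)=0$ and *true* otherwise. A false vector is *maximal* if every strictly larger vector is true. We identify a vector with its set of active inputs, and write $X+i$ and $X-i$ for adding and removing input $i$. We put $v_+=\max(v,0)$ and $d(v)=(1-v)_+$.

We use three classical facts.

- **Sperner's theorem.** An antichain of subsets of a $b$-element set has at most $\beta_b=\binom b{\lfloor b/2\rfloor}$ members. We also use the standard estimates $\beta_b\le2^b/\sqrt{b+1}$ and $\beta_b=\Theta(2^b/\sqrt b)$.
- **Hoeffding's inequality** [11]. A sum of independent variables with ranges $[0,r_i]$ deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/\sum r_i^2)$.
- **Sylvester's theorem** (see [12]). The number of $k$-element subsets of $\{1,\dots,N\}$ with a given sum is a symmetric and unimodal function of that sum.

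### Lemmas for the upper bound

The first lemma is a variant of the bound on asymmetric covering codes of Cooper, Ellis and Kahng [13], and the recursion in its proof is theirs. We need the form in which an element is always removed.

**Lemma 1.** Every $b$-element set $P$ has a family $C$ of subsets, with $|C|+1\le12\cdot2^b/(b+1)$, such that every non-empty $A\subseteq P$ has an element $i$ with $A-i\in C$.

**Proof.** For $b\le11$, take all proper subsets. For $b\ge12$, split $P$ into $P_1$ and $P_2$, of sizes $b_1=\lceil b/2\rceil$ and $b_2=\lfloor b/2\rfloor$. By induction, take a family $C_2$ for $P_2$.

Put each subset of $P_1$ in a family $S$ independently with probability $\eta=8/(b+1)$. Let $M$ be the family of sets $A\subseteq P_1$ having no element $i$ with $A-i\in S$. Then $\emptyset\in M$, and

$$\mathbb E|M|=(2-\eta)^{b_1}\le2^{b_1}e^{-2b/(b+1)}\le2^{b_1}/6 .$$

Let $C$ contain:

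- all $A\cup B$ with $A\in S$ and $B\subseteq P_2$;
- all $A\cup B$ with $A\in M$ and $B\in C_2$;
- one set $A-i$ for each non-empty $A\in M$.

A non-empty set $A\cup B$, with $A\subseteq P_1$ and $B\subseteq P_2$, is handled by the first kind if $A\notin M$, by the second if $A\in M$ and $B\ne\emptyset$, and by the third otherwise. Moreover, $|C|+1\le|S|2^{b_2}+|M|(|C_2|+1)$. The expectation of the right side is at most

$$\frac{8\cdot2^b}{b+1}+\frac{2\cdot2^b}{b_2+1}\le\frac{12\cdot2^b}{b+1},$$

so some choice of $S$ works. ∎

**Lemma 2.** Let $f$ be a positive function of $n\ge2$ inputs and let $Y$ be any vector. There are weights $W\in\{0,\dots,n\}^n$ and a positive integer $\theta$ such that $\{X:W\cdot X<\theta\}$ contains only false vectors and contains every maximal false vector within Hamming distance one of $Y$, provided that at least one such vector exists.

**Proof.** Suppose $Y$ is false. Give weight 0 to the inputs in $Y$, weight 1 to each $i\notin Y$ for which $Y+i$ is false, and weight 2 to the others. Take $\theta=2$. The vectors below threshold are exactly the subsets of $Y$ and the subsets of the false vectors $Y+i$.

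Suppose $Y$ is true. Its false neighbours are the vectors $Y-i$ with $i$ in a non-empty set $I\subseteq Y$. Give weight 1 to the inputs in $I$, weight 0 to those in $Y\setminus I$, and weight $|I|$ to those outside $Y$. Take $\theta=|I|$. The vectors below threshold are exactly the subsets of the vectors $Y-i$ with $i\in I$. ∎

The next lemma is a covering version of the packing theorem of [7] quoted in the Introduction, and it implies that theorem. The idea of charging an antichain to the boundary of the down-set it generates comes from that work. The additional step here is to couple two covering codes through a single exchange of inputs. This avoids the logarithmic loss of a random covering.

**Lemma 3.** For every positive function $f$ of $n\ge2$ inputs there is a set of at most $68\cdot2^n/n^{3/2}$ vectors, called centres, such that every maximal false vector is within Hamming distance one of a centre.

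**Proof.** Split the inputs into $P$ and $Q$, of sizes $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$. Lemma 1 gives a family $C_P$ and, for each non-empty $A\subseteq P$, an element $i(A)\in A$ with $A-i(A)\in C_P$. Applied to complements in $Q$, it gives a family $C_Q$ and, for each $B\subsetneq Q$, an element $j(B)\in Q\setminus B$ with $B+j(B)\in C_Q$.

Relabel these two structures by independent uniform permutations of $P$ and of $Q$. For fixed $A$ and $B$, the element $i(A)$ is then uniform in $A$, and $j(B)$ is uniform in $Q\setminus B$.

Write vectors as pairs $(A,B)$. We choose three kinds of centres:

1. all $(A,B)$ with $A\in C_P$, $B\ne Q$, $f(A,B)=0$ and $f(A,B+j(B))=1$;
2. all $(A,B)$ with $B\in C_Q$, $A\ne\emptyset$, $f(A,B)=1$ and $f(A-i(A),B)=0$;
3. all maximal false vectors $(A,B)$ with $A=\emptyset$ or $B=Q$.

Let $(A,B)$ be a maximal false vector not of the third kind, and consider the exchanged vector $(A-i(A),B+j(B))$. If it is true, then $(A-i(A),B)$, which is false by positivity, is a centre of the first kind. If it is false, then $(A,B+j(B))$, which is true by maximality, is a centre of the second kind. In both cases $(A,B)$ is adjacent to a centre.

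To count the first kind, condition on the permutation of $P$ and fix $A\in C_P$. Let $\varphi_k$ be the fraction of $k$-element sets $B\subseteq Q$ with $f(A,B)=1$. If $B$ is a uniform $k$-element set, then $B+j(B)$ is a uniform $(k+1)$-element set. Since $f$ is positive, the expected number of centres of the first kind with this $A$ is

$$\sum_{k=0}^{q-1}\binom qk(\varphi_{k+1}-\varphi_k)\le\beta_q .$$

In the same way, each $B\in C_Q$ contributes at most $\beta_p$ centres of the second kind in expectation. By Sperner's theorem there are at most $\beta_q+\beta_p$ centres of the third kind. Since $p+1$ and $q+1$ both exceed $n/2$, the expected total is at most

$$(|C_P|+1)\beta_q+(|C_Q|+1)\beta_p\le24\cdot2^n(2/n)^{3/2}<68\cdot2^n/n^{3/2}.$$

Some pair of permutations achieves this bound. We discard any centre that has no maximal false vector within distance one. ∎

### Lemmas for the lower bounds

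We compare the mean response of each sub-unit under two distributions, one on true vectors and one on false vectors. This is a standard method for threshold circuits [14]. The form $V$ tests the carry of a binary addition, and addition was used against shallow monotone circuits in [8].

**Lemma 4.** Let $u\ge0$ be a weight vector on $2\ell$ inputs and let $\varepsilon=2^{-\ell}$. If $t$ is uniform in $T$ and $r$ is uniform in $R$, then

$$\mathbb E\,d(u\cdot t)\le\varepsilon+(1-\varepsilon)\,\mathbb E\,d(u\cdot r).$$

**Proof.** Let $T_i$ be the set of patterns with exactly one active input in each of the first $i$ pairs and none elsewhere. Let $R_i$ be obtained from $T_{i-1}$ by activating both inputs of pair $i$. Convexity gives $d(v+\alpha)+d(v+\alpha')\le d(v)+d(v+\alpha+\alpha')$ for $\alpha,\alpha'\ge0$. Therefore

$$\sum_{y\in T_i}d(u\cdot y)\le\sum_{y\in T_{i-1}}d(u\cdot y)+\sum_{y\in R_i}d(u\cdot y).$$

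Summing over $i=1,\dots,\ell$ gives $\sum_Td(u\cdot y)\le1+\sum_Rd(u\cdot y)$. Divide by $2^\ell$. ∎

**Lemma 5.** If $f$ separates an $(s,K)$-mixed triple $(Z,U_1,U_2)$ and $2^\ell\ge145K$, then $\mathrm{conc}(f)>|Z|/(4s)$.

**Proof.** Suppose that $m\le|Z|/(4s)$ concave sub-units compute $f$. Write $W_j=(u_j,u'_j,w_j)$ according to the three groups of inputs.

*Step 1: remove a few false vectors.* For each $j$, mark $s$ points of $Z$ with the smallest values of $w_j\cdot z$, and also mark their complements. The set $Z'$ of unmarked points is closed under complementation, and $|Z'|\ge|Z|/2$.

Let $t,t',r,z,x^1,x^2$ be independent and uniform in $T,T,R,Z',U_1,U_2$ respectively. Let $w$ be a positive multiple of some $w_j$, and let $H=\{x:w\cdot x<\tau\}$. The marking ensures that $|Z'\cap H|\le(|Z\cap H|-s)_+$. By (2),

$$\Pr(w\cdot z<\tau)\le2K\left[\Pr(w\cdot x^1<\tau)+\Pr(w\cdot x^2<\tau)\right].$$

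Integrating over $\tau<\sigma$ gives, for every real $\sigma$,

$$\mathbb E(\sigma-w\cdot z)_+\le2K\left[\mathbb E(\sigma-w\cdot x^1)_++\mathbb E(\sigma-w\cdot x^2)_+\right]. \tag{4}$$

*Step 2: choose two random inputs.* Let $X^-=(t,t',z)$. Let $X^+$ be $(r,0,0)$ or $(0,r,0)$ with probability $4/9$ each, and $(t,0,x^1)$ or $(0,t',x^2)$ with probability $1/18$ each. By (3), $X^-$ is always false and $X^+$ is always true. We will show that, for every $j$,

$$\mathbb E\,D_j(W_j\cdot X^+)\le\mathbb E\,D_j(W_j\cdot X^-). \tag{5}$$

Summed over $j$, the left side is at least $\Theta$ and the right side is below $\Theta$. So (5) gives a contradiction.

*Step 3: reduce to the function $d$.* Let $0=v_0<\dots<v_M$ be the values taken by $W_j\cdot X$ on the cube. Let $\gamma_1\ge\dots\ge\gamma_M\ge0$ be the slopes of the chords of $D_j$ between consecutive values, and put $\gamma_{M+1}=0$. At each of these values,

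$$D_j(v)=D_j(v_M)-\sum_{k=1}^M(\gamma_k-\gamma_{k+1})\,v_k\,d(v/v_k).$$

The coefficients in the sum are non-negative. It therefore suffices to prove $\mathbb E\,d(W\cdot X^-)\le\mathbb E\,d(W\cdot X^+)$ for every positive multiple $W=(u,u',w)$ of $W_j$. Define

$$a=\mathbb E\,d(W\cdot X^-),\qquad q=\tfrac12\left[\mathbb E\,d(u\cdot r)+\mathbb E\,d(u'\cdot r)\right],$$

$$b_1=\mathbb E\,d(u\cdot t+w\cdot x^1),\qquad b_2=\mathbb E\,d(u'\cdot t'+w\cdot x^2),\qquad b=\tfrac12(b_1+b_2).$$

All these numbers lie in $[0,1]$, and the inequality to be proved is

$$9a\le8q+b. \tag{6}$$

*Step 4: three estimates.* Put $p=\mathbb E\,d(u\cdot t)$, $p'=\mathbb E\,d(u'\cdot t')$ and $\rho=(p+p')/2$. For $v,v'\ge0$ we have $d(v+v')\le d(v)d(v')$. By independence and Lemma 4, with $\varepsilon=2^{-\ell}$,

$$a\le pp'\le\rho^2,\qquad\rho\le\varepsilon+(1-\varepsilon)q. \tag{7}$$

Next, condition on $t,t'$ and apply (4) with $\sigma=1-u\cdot t-u'\cdot t'$. Averaging over $t,t'$ and using the same product inequality gives

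$$a\le2K\sum_{i=1}^2\mathbb E\,d(u\cdot t+u'\cdot t'+w\cdot x^i)\le2K(p'b_1+pb_2)\le8K\rho b. \tag{8}$$

Finally, let $\omega=W\cdot\mathbf 1$. The vectors $X^-$ and $\mathbf 1-X^-$ have the same distribution. Convexity gives $d(v)+d(\omega-v)\le1+d(\omega)$ for $0\le v\le\omega$. Also $b\ge d(\omega)$, because $d$ is non-increasing. Hence

$$b\ge2a-1. \tag{9}$$

*Step 5: two cases.* If $\rho\le1/(72K)$, then (8) gives $9a\le b$, which implies (6).

Otherwise, $\varepsilon/(1-\varepsilon)=1/(2^\ell-1)\le1/(144K)\le\rho/2$. Put $\alpha=\sqrt a$, so that $\alpha\le\rho$. By (7),

$$q\ge\rho-\frac{\varepsilon}{1-\varepsilon}(1-\rho)\ge\frac{\rho+\rho^2}2\ge\frac{\alpha+\alpha^2}2 .$$

Thus (6) follows once $b\ge5\alpha^2-4\alpha$. For $\alpha\le4/5$ this holds because $b\ge0$. For $4/5<\alpha\le1$ it follows from (9), because

$$(2\alpha^2-1)-(5\alpha^2-4\alpha)=(3\alpha-1)(1-\alpha)\ge0.\qquad∎$$

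### Construction of mixed triples

In the next two lemmas, $L$ is the set of vectors of $\{0,1\}^N$ with $N/2$ active inputs.

**Lemma 6.** For all sufficiently large even $N$, there is a partition $L=Z\cup U$ such that $|Z|\ge|L|/4$ and $(Z,U,U)$ is $(400N,5)$-mixed.

**Proof.** Call $S=\{x\in L:w\cdot x<\tau\}$ a *cut*. We first show that, for $k\ge400N$, there are at most $e^{k/32}$ cuts of size $k$.

A cut is determined by its size and the vector $\sum_{x\in S}x$. This is Chow's argument [15]. If distinct cuts $S$ and $S'$ shared these data, then $S\setminus S'$ and $S'\setminus S$ would be non-empty and have the same centroid, although the inequality defining $S$ holds on the first and fails on the second. So there are at most $(k+1)^N$ cuts of size $k$. For large $N$ this is at most $e^{k/32}$ whenever $k>N^2$.

Now let $400N\le k\le N^2$, and let $S$ be a cut of size $k$ defined by $w$ and $\tau$. Let $x^0$ be the set of the $N/2$ inputs of smallest weight, with ties broken arbitrarily. Put $\kappa=\lceil\sqrt N\rceil$. Let $G^-$ consist of the $\kappa$ heaviest inputs in $x^0$, let $G^+$ consist of the $\kappa$ lightest inputs outside $x^0$, and let $G=G^-\cup G^+$.

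We claim that each $x\in S$ differs from $x^0$ in at most eight positions outside $G$. Write $x=(x^0\setminus I)\cup J$, where $I\subseteq x^0$, $J\cap x^0=\emptyset$ and $|I|=|J|$. If the claim fails, then $J\setminus G^+$ or $I\setminus G^-$ has at least five elements.

In the first case, choose five-element sets $J'\subseteq J\setminus G^+$ and $I'\subseteq I$. Every element of $J$ is at least as heavy as every element of $I$, so $(x^0\setminus I')\cup J'$ weighs no more than $x$. Replacing $J'$ by any five elements of $G^+$ does not increase the weight. In the second case, choose five-element sets $I'\subseteq I\setminus G^-$ and $J'\subseteq J$, and replace $I'$ by any five elements of $G^-$. Again the weight does not increase. Either way $k\ge\binom\kappa5>N^2$ for large $N$, a contradiction.

Let $c_i$ be the number of vectors in $S$ that differ from $x^0$ at position $i$. The cut is determined by $k$, $x^0$ and the numbers $c_i$. There are at most $2^N$ choices for each of $x^0$ and $G$. For large $N$ there are at most $(k+1)^{2\kappa}\le2^N$ choices for the $c_i$ with $i\in G$. By the claim, the other $c_i$ sum to at most $8k$. The number of cuts of size $k$ is therefore at most

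$$8^N\binom{8k+N}N\le\bigl[8e(8k/N+1)\bigr]^N\le e^{k/32},$$

since $\ln(8e(8\lambda+1))\le\lambda/32$ for $\lambda\ge400$.

Assign each complementary pair $\{x,\mathbf 1-x\}\subseteq L$ to $Z$ or to $U$ by an independent fair coin. For a cut $S$ of size $k$, the number $|U\cap S|$ has mean $k/2$. It is a sum of independent variables with ranges $[0,r_i]$, where $r_i\le2$ and $\sum r_i=k$. By Hoeffding's inequality it lies outside $[k/4,3k/4]$ with probability at most $2e^{-k/16}$. Since $\sum_{k\ge400N}2e^{-k/32}<1$, some assignment gives each of $Z$ and $U$ at least a quarter of every cut of size at least $400N$.

The set $L$ is itself a cut, so both parts have size at least $|L|/4$, and $|U|\le3|Z|$. Every cut $S$ then satisfies

$$|Z\cap S|\le400N+3|U\cap S|\le400N+9|Z|\frac{|U\cap S|}{|U|}.$$

This implies (2) with $U_1=U_2=U$ and $K=5$. ∎

The exchange of two inputs in the next proof is the device used for threshold numbers in [6].

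**Lemma 7.** Let $N\ge8$ be a multiple of 4, let $\mu=N(N+1)/4$, and let $\psi(x)=\sum_i i\,x_i$. Let $Z$, $U_1$ and $U_2$ be the subsets of $L$ on which $\psi=\mu$, $\psi>\mu$ and $\psi<\mu$. Then $|Z|\ge|L|/N^{3/2}$, and the triple is $(1,N^{5/2}/4)$-mixed.

**Proof.** Complementation sends $\psi$ to $2\mu-\psi$. It therefore preserves $Z$ and exchanges the non-empty sets $U_1$ and $U_2$, so that $|U_1|=|U_2|\le|L|/2$.

For uniform $x\in L$, the variable $\psi(x)$ has mean $\mu$ and variance $\sigma^2=N^2(N+1)/48$. By Chebyshev's inequality, at least three quarters of $L$ has $|\psi-\mu|\le2\sigma$. This range contains at most $4\sigma+1\le\frac34N^{3/2}$ integers. By Sylvester's theorem the integer $\mu$ is a most frequent value. Hence $|Z|\ge|L|/N^{3/2}$.

Fix $H=\{x:w\cdot x<\tau\}$, and let $z^*$ minimize $w\cdot z$ over $Z$. Take $z\in Z\cap H$ with $z\ne z^*$. The sets $z\setminus z^*$ and $z^*\setminus z$ have the same positive size, and the second weighs no more than the first. So there are $i\in z\setminus z^*$ and $j\in z^*\setminus z$ with $w_j\le w_i$. The vector $x=z-i+j$ lies in $H$. It also lies in $U_1\cup U_2$, because $\psi(x)-\mu=j-i\ne0$.

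Given $x$, there are at most $N/2$ choices for $j$, and each determines $i$ and $z$. Therefore

$$|Z\cap H|\le1+\frac N2\bigl(|U_1\cap H|+|U_2\cap H|\bigr)\le1+\frac{N|L|}4\left(\frac{|U_1\cap H|}{|U_1|}+\frac{|U_2\cap H|}{|U_2|}\right).$$

Substituting $|L|\le N^{3/2}|Z|$ gives (2). ∎

**Lemma 8.** On $k\ge1$ disjoint pairs of inputs, let $Z$ be the set of the $2^k$ patterns with exactly one active input per pair. Let $U$ be the set of the $k$ patterns consisting of a single complete pair. Then $(Z,U,U)$ is $(2,1)$-mixed.

**Proof.** The set $Z$ is closed under complementation. Fix $H=\{x:w\cdot x<\tau\}$ with $w\ge0$, and put $c=|U\cap H|$. Call the other $k-c$ pairs heavy; each has total weight at least $\tau$.

Two vectors of $Z\cap H$ cannot differ on two heavy pairs, since their weights would then sum to at least $2\tau$. No three distinct binary words are pairwise at distance one, so the vectors of $Z\cap H$ have at most two different restrictions to the heavy pairs. Thus $|Z\cap H|\le2^{c+1}$.

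For $c=0$ this bound is 2. For $1\le c\le k$ we have $2^c/c\le2^k/k$, so the bound is at most $|Z|\cdot2c/k$. In both cases (2) holds. ∎
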